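\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Trace}{Tr}
\newcommand{\T}{{\mathsf T}}

\title{A short derivation of the ADMM update for the\\
factorization bound in Maximum-Entropy Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The factorization bound for the Maximum-Entropy Sampling problem can be computed
by an ADMM (Alternating Direction Method of Multipliers) algorithm of Ponte,
Fampa, Lee and Xu. Their main theorem gives the matrix update of that algorithm
in closed form, under two technical conditions. We prove the theorem directly
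from the definitions, by averaging one scalar inequality. The same argument
gives the exact update when the conditions fail.
\end{abstract}

\section{Introduction}

The maximum-entropy sampling problem (MESP) asks for an order-$s$ principal
submatrix, of greatest determinant, of a given covariance matrix. Exact
algorithms for it need good upper bounds, and one of the most useful is the
``factorization bound'', a convex relaxation whose objective is a function
$\Gamma_s$ of the eigenvalues of a matrix. Ponte, Fampa, Lee and Xu \cite{PFLX}
compute this bound by ADMM. At each iteration, they update a matrix variable $Z$
by solving
\begin{equation}\label{prox}\tag{Prox}
\min_Z\left\{f(Z):=-\Gamma_s(Z)+\tfrac{\rho}{2}\|Z-Y\|_F^2 ~:~ Z\in\mathbb{S}^k_+\right\},
\end{equation}
for a given symmetric matrix $Y$ and penalty parameter $\rho>0$. Their main
theoretical result, \cite[Theorem 12]{PFLX}, is a closed-form solution of
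\ref{prox}. It assumes that a certain index exists, and that the eigenvalues
given by the formula are nonnegative.

We give a short proof of that result. We write each eigenvalue as a ``weight''
times a ``height'', so that $\Gamma_s$ becomes a weighted sum of logarithms, with
total weight $s$. Then we can compare two matrices one pair of eigenvalues at a
time, using only the spectral theorem and the inequality $t\geq 1+\log t$.

\medskip
\noindent{\bf Brief literature review.}
For background on MESP, see \cite{FL2022,FLsurvey}. The function $\Gamma_s$ is
due to Nikolov \cite{Nikolov}, and the factorization bound was developed further
in \cite{LiXie,CFL}. For $s=k$, the function $\Gamma_s$ is the log-determinant,
and the solution of \ref{prox} is well known; see \cite{SMG}.

For general $s$, the only earlier proof that we know of is the one in
\cite{PFLX}. After computations with the radicals in the formula
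\cite[Lemmas 9 and 11]{PFLX}, it verifies a first-order condition, using the
description of the supergradients of $\Gamma_s$ by Li and Xie
\cite[Proposition 2]{LiXie}. That description rests on a dual representation of
$\Gamma_s$ and on the subdifferential calculus of Lewis \cite{Lewis} for
spectral functions. There are two more recent treatments of these ingredients.
Shen and K{\i}l{\i}n\c{c}-Karzan \cite{SKK} use majorization, Fenchel conjugates
and Lewis' calculus. Machado, Fampa, Lee and Ponte \cite{MFLP} obtain a more
general dual representation from von Neumann's trace inequality and the KKT
conditions of an order-constrained program.

We borrow two ideas from other settings. Weights in $[0,1]$ with a prescribed
sum, determined by a monotone equation in one variable, are used by McDonald,
Pontil and Stamos \cite{MPS} for the proximal map of the squared ``$k$-support
norm''; also see \cite{BR}. Averaging with the squared inner products of two
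orthonormal bases is a classical device; see, for example, Hoffman and Wielandt
\cite{HW}.

\smallskip
\noindent{\bf Organization and contributions.}
In \S\ref{sec:fact}, we define $\Gamma_s$ and rewrite it using weights and
heights. In \S\ref{sec:closed}, we prove \cite[Theorem 12]{PFLX}, which is our
Theorem \ref{thm:main}. The whole proof consists of the identity
\eqref{weights}, Lemma \ref{lem:test}, and a few lines of verification. Our
optimality certificate is the same supergradient as in \cite{LiXie,PFLX}. What
is new is its justification, which needs no dual representation, spectral
calculus, majorization or trace inequality, and not even the concavity of
$\Gamma_s$\,. Moreover, by working with two quadratic equations rather than with
their roots, we never manipulate a radical. In \S\ref{sec:general}, which is not
needed for Theorem \ref{thm:main}, we give a short proof of the existence
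criterion \cite[Lemma 5]{PFLX}, and then we remove both technical conditions. In
\S\ref{sec:next}, we mention some further questions. None of our proofs relies
on a cited result.

\smallskip
\noindent{\bf Notation.}
We fix integers $0<s\leq k$. We write $\mathbb{S}^k$ (resp., $\mathbb{S}^k_+$)
for the real symmetric (resp., positive-semidefinite) matrices of order $k$,
with inner product $A\bullet B:=\Trace(AB)$ and associated norm $\|\cdot\|_F$\,.
The diagonal matrix with diagonal $x$ is $\Diag(x)$, the all-one vector is
$\mathbf{e}$, and $t_+:=\max\{t,0\}$. Unless indicated otherwise, the indices
$\ell$ and $h$ range over $1,\ldots,k$.

\section{The factorization bound}\label{sec:fact}

The following lemma of Nikolov serves only to make $\Gamma_s$ well defined. We
include a proof for completeness.

\begin{lemma}[\cite{Nikolov}]\label{lem:nik}
Let $\lambda\in\mathbb{R}^k_+$ be non-increasing, and set $\lambda_0:=+\infty$.
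Exactly one $i\in\{0,\ldots,s-1\}$ satisfies
\begin{equation}\label{level}
\lambda_i>m\geq\lambda_{i+1}\,,\qquad\text{where}\quad
m:=\frac{1}{s-i}\sum_{\ell>i}\lambda_\ell\,.
\end{equation}
\end{lemma}

\begin{proof}
Let $d_i:=\sum_{\ell>i}\lambda_\ell-(s-i)\lambda_{i+1}$\,. Then \eqref{level}
says that $d_i\geq0$ and, if $i>0$, that $d_{i-1}<0$. This happens exactly once,
because $d_i-d_{i-1}=(s-i)(\lambda_i-\lambda_{i+1})\geq0$ and
$d_{s-1}=\sum_{\ell>s}\lambda_\ell\geq0$.
\end{proof}

We call $i$ the \emph{index} and $m$ the \emph{level} of $\lambda$. For
$Z\in\mathbb{S}^k_+$ with non-increasing vector of eigenvalues $\lambda$, the
\emph{$\Gamma$-function} is
\[
\Gamma_s(Z):=\sum_{\ell\leq i}\log\lambda_\ell+(s-i)\log m,
\]
understood as $-\infty$ when $m=0$. For a covariance matrix $C=FF^\T$, with
$F\in\mathbb{R}^{n\times k}$, the \emph{factorization bound} is
\begin{equation}\tag{DDFact}
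\max_x\left\{\Gamma_s(F^\T\Diag(x)F)~:~\mathbf{e}^\T x=s,~x\in[0,1]^n\right\}.
\end{equation}

When $m>0$, we define the \emph{heights} and the \emph{weights} of $\lambda$ by
\[
a_\ell:=\max\{\lambda_\ell\,,m\},\qquad w_\ell:=\lambda_\ell/a_\ell\in[0,1].
\]
For $\ell\leq i$, we have $a_\ell=\lambda_\ell>m$ and $w_\ell=1$. The remaining
heights equal $m$, and the remaining weights sum to $s-i$. Therefore
\begin{equation}\label{weights}
\sum_\ell w_\ell=s\qquad\text{and}\qquad\Gamma_s(Z)=\sum_\ell w_\ell\log a_\ell\,.
\end{equation}

\section{Update $Z$}

From now on, we fix $Y\in\mathbb{S}^k$, $\rho>0$, and an eigendecomposition
\[
\rho Y=Q\Diag(\theta)Q^\T,\qquad\theta_1\geq\cdots\geq\theta_k\,,
\]
where $Q$ has orthonormal columns $q_1,\ldots,q_k$\,.

\subsection{The closed form}\label{sec:closed}

We start with a test for optimality.

\begin{lemma}\label{lem:test}
Let $\lambda\in\mathbb{R}^k_+$ be non-increasing, with level $m>0$ and heights
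$a_\ell$\,. Suppose that, for every $\ell$,
\begin{equation}\label{test}
\rho\lambda_\ell-\theta_\ell\geq 1/a_\ell\,,\quad
\text{with equality if }\lambda_\ell>0.
\end{equation}
Then $Z:=Q\Diag(\lambda)Q^\T$ is the unique optimal solution of \ref{prox}.
\end{lemma}

\begin{proof}
Let $w_\ell$ be the weights of $\lambda$. As $f(Z)$ is finite, it suffices to
compare $Z$ with those $X\in\mathbb{S}^k_+$ having $\Gamma_s(X)>-\infty$. Let
such an $X$ have eigenvalues $\mu_1\geq\cdots\geq\mu_k$\,, with orthonormal
eigenvectors $u_h$\,, heights $b_h$ and weights $v_h$\,. For all $\ell$ and $h$,
\begin{align*}
(\rho\lambda_\ell-\theta_\ell)(\mu_h-\lambda_\ell)
&\geq(\mu_h-\lambda_\ell)/a_\ell~=~v_h\,(b_h/a_\ell)-w_\ell\\
&\geq v_h(1+\log b_h-\log a_\ell)-w_\ell\\
&= v_h\log b_h-w_\ell\log a_\ell+(w_\ell-v_h)(\log a_\ell-1)\\
&\geq v_h\log b_h-w_\ell\log a_\ell+(w_\ell-v_h)(\log m-1).
\end{align*}
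The first inequality follows from \eqref{test} and $\mu_h\geq0$, and the second
from $t\geq1+\log t$. The third holds because either $a_\ell=m$, or else
$a_\ell>m$ and $w_\ell=1\geq v_h$\,.

Now we multiply by $P_{\ell h}:=(q_\ell^\T u_h)^2$ and sum over $\ell$ and $h$.
Both bases are orthonormal, so every row and every column of $P$ sums to one.
By \eqref{weights}, the right-hand side becomes
$\Gamma_s(X)-\Gamma_s(Z)+(s-s)(\log m-1)$. On the left-hand side, we use
$\sum_hP_{\ell h}(\mu_h-\lambda_\ell)=q_\ell^\T(X-Z)q_\ell$ and
$\sum_\ell(\rho\lambda_\ell-\theta_\ell)q_\ell q_\ell^\T=\rho(Z-Y)$. We obtain
\[
\rho(Z-Y)\bullet(X-Z)\geq\Gamma_s(X)-\Gamma_s(Z).
\]
Hence, expanding the square in $f$,
\[
f(X)-f(Z)=\Gamma_s(Z)-\Gamma_s(X)+\rho(Z-Y)\bullet(X-Z)+\tfrac\rho2\|X-Z\|_F^2
\geq\tfrac\rho2\|X-Z\|_F^2\,.\qedhere
\]
\end{proof}

To state the theorem, we define, for $1\leq\ell\leq k$ and $0\leq j<s$,
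\begin{equation}\label{roots}
p_\ell:=\frac{\theta_\ell+\sqrt{\theta_\ell^2+4\rho}}{2\rho}\,,\qquad
\zeta_j:=\sum_{\ell=j+1}^k\theta_\ell\,,\qquad
m_j:=\frac{\zeta_j+\sqrt{\zeta_j^2+4\rho(k-j)(s-j)}}{2\rho(s-j)}\,,
\end{equation}
and we set $p_0:=+\infty$. By the quadratic formula, $p_\ell$ and $m_j$ are the
positive solutions of
\begin{equation}\label{quad}
\rho p_\ell-\frac1{p_\ell}=\theta_\ell\qquad\text{and}\qquad
\rho(s-j)m_j-\frac{k-j}{m_j}=\zeta_j\,.
\end{equation}
Because $\rho t-1/t$ is increasing for $t>0$, we have $p_1\geq\cdots\geq p_k$\,.

The quantity called $\eta$ in \cite{PFLX} is $2\rho(s-j)m_j$\,. So condition
\eqref{cond} below is \cite[(19)]{PFLX} divided by $2\rho$, and \eqref{lambda}
is the vector of \cite[Lemma 9]{PFLX}. We do not need to assume that $j$ is
unique.

\begin{theorem}[{\cite[Theorem 12]{PFLX}}]\label{thm:main}
Suppose that $j\in\{0,\ldots,s-1\}$ satisfies
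\begin{equation}\label{cond}
p_j>m_j\geq p_{j+1}\,,
\end{equation}
and that the vector $\lambda$ given by
\begin{equation}\label{lambda}
\lambda_\ell:=\begin{cases}
p_\ell\,,&\ell=1,\ldots,j;\\[2pt]
(\theta_\ell+1/m_j)/\rho,&\ell=j+1,\ldots,k,
\end{cases}
\end{equation}
is nonnegative. Then $Q\Diag(\lambda)Q^\T$ is the unique optimal solution of
\ref{prox}.
\end{theorem}

\begin{proof}
The second equation in \eqref{quad} says that
$\sum_{\ell>j}\lambda_\ell=(s-j)m_j$\,. From \eqref{cond}, we have
$\lambda_j>m_j$\,, and also
$\theta_{j+1}=\rho p_{j+1}-1/p_{j+1}\leq\rho m_j-1/m_j$\,, that is,
$\lambda_{j+1}\leq m_j$\,. Each of the two parts of \eqref{lambda} is
non-increasing in $\ell$. So $\lambda$ is non-increasing, with index $j$ and
level $m_j>0$. Its heights are therefore $p_\ell$ for $\ell\leq j$, and $m_j$
for $\ell>j$. Then \eqref{test} holds with equality, by \eqref{quad} for
$\ell\leq j$ and by \eqref{lambda} for $\ell>j$, and Lemma \ref{lem:test}
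applies.
\end{proof}

\subsection{The technical conditions}\label{sec:general}

The equations \eqref{quad} also tell us when \eqref{cond} can be satisfied. The
inequality in the next result is \cite[(18)]{PFLX}, so we recover
\cite[Lemma 5]{PFLX}, together with its converse.

\begin{proposition}\label{prop:index}
At most one $j\in\{0,\ldots,s-1\}$ satisfies \eqref{cond}, and there is such a
$j$ if and only if $m_{s-1}\geq p_s$\,.
\end{proposition}

\begin{proof}
The function $g_j(t):=\rho(s-j)t-(k-j)/t-\zeta_j$ is increasing for $t>0$, and
it vanishes at $m_j$\,. Let $c_j:=g_j(p_{j+1})$. For $j>0$, the difference
$g_{j-1}(t)-g_j(t)=\rho t-1/t-\theta_j$ vanishes at $p_j$\,, so
$c_{j-1}=g_j(p_j)\geq c_j$\,. Thus \eqref{cond} says that $c_j$ is the first
nonpositive term of the non-increasing sequence $c_0,\ldots,c_{s-1}$\,. There is
such a term exactly when $c_{s-1}\leq0$, that is, when $p_s\leq m_{s-1}$\,.
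\end{proof}

Next, we solve \ref{prox} for every $Y$. For this, we look for the level first,
by asking that the weights sum to $s$. For $t>0$, we define
\[
\sigma_\ell(t):=\min\left\{1,\frac{(\theta_\ell+1/t)_+}{\rho t}\right\},
\qquad\sigma(t):=\sum_\ell\sigma_\ell(t).
\]

\begin{theorem}\label{thm:general}
The equation $\sigma(t)=s$ has a greatest solution $m>0$. Let $j$ be the number
of $\ell\in\{1,\ldots,k\}$ with $p_\ell>m$, and let
\[
\lambda_\ell:=\begin{cases}
p_\ell\,,&\ell=1,\ldots,j;\\[2pt]
(\theta_\ell+1/m)_+/\rho,&\ell=j+1,\ldots,k.
\end{cases}
\]
Then $Z:=Q\Diag(\lambda)Q^\T$ is the unique optimal solution of \ref{prox}.
\end{theorem}

\begin{proof}
Each $\sigma_\ell$ is continuous and non-increasing, and it tends to zero as
$t\to\infty$. By \eqref{quad}, it equals one for $t\leq p_\ell$\,. In
particular, $\sigma(p_s)\geq s$. So $m$ exists and $m\geq p_s$\,, which gives
$j<s$.

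For $\ell\leq j$, we have $\lambda_\ell>m$ and $\sigma_\ell(m)=1$. For $\ell>j$,
we have $\theta_\ell\leq\rho m-1/m$, so $0\leq\lambda_\ell\leq m$ and
$\sigma_\ell(m)=\lambda_\ell/m$. Hence $\sigma(m)=s$ says that
$\sum_{\ell>j}\lambda_\ell=(s-j)m$, and $\lambda$ is non-increasing, with index
$j$ and level $m$. Finally,
\begin{equation}\label{mult}
\rho\lambda_\ell-\theta_\ell=\begin{cases}
1/p_\ell\,,&\ell\leq j;\\[2pt]
\max\{1/m,-\theta_\ell\},&\ell>j,
\end{cases}
\end{equation}
and the maximum equals $1/m$ when $\lambda_\ell>0$. So Lemma \ref{lem:test}
applies.
\end{proof}

In the ADMM of \cite{PFLX}, the updated scaled multiplier is $Z-Y$. The
following extends \cite[Corollary 13]{PFLX} to every $Y$.

\begin{corollary}
With $Z$ and $\lambda$ as in Theorem \ref{thm:general}, we have
$Z-Y=Q\Diag(\nu)Q^\T$, where $\nu:=\lambda-\theta/\rho$ satisfies
$0<\nu_1\leq\cdots\leq\nu_k$\,. In particular, $Z-Y$ is positive definite.
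\end{corollary}

\begin{proof}
Both parts of \eqref{mult} are positive and non-decreasing in $\ell$, and
$1/p_\ell<1/m$ for $\ell\leq j$.
\end{proof}

\begin{remark}
Theorem \ref{thm:general} requires no numerical root finding. Let $r$ be the
number of $\ell$ with $\theta_\ell+1/m>0$. Then
$\sum_{\ell=j+1}^r(\theta_\ell+1/m)=\rho(s-j)m$, so $m$ is given by the formula
for $m_j$ in \eqref{roots}, with $k$ replaced by $r$ throughout. We can find $j$
and $r$ before knowing $m$, because $t>m$ if and only if $\sigma(t)<s$. Indeed,
$\ell\leq j$ exactly when $\sigma(p_\ell)<s$, and $\ell\leq r$ exactly when
$\theta_\ell\geq0$ or $\sigma(-1/\theta_\ell)<s$. So, given $\theta$, two binary
searches yield $\lambda$ in $O(k\log k)$ operations.
\end{remark}

\begin{remark}
Each hypothesis of Theorem \ref{thm:main} can fail. Let $k=3$ and $s=\rho=1$.
For $Y=\Diag(0,0,-3)$, we have $m_0=(\sqrt{21}-3)/2<1=p_1$\,, so no $j$
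satisfies \eqref{cond}. For $Y=\Diag(0,0,-2)$, we have $m_0=p_1=1$, so
\eqref{cond} holds, but \eqref{lambda} gives $(1,1,-1)$. In both cases, Theorem
\ref{thm:general} gives $m=\sqrt2$ and $Z=\Diag(1/\sqrt2,1/\sqrt2,0)$. In
particular, replacing the negative components of \eqref{lambda} by zero does not
generally solve \ref{prox}.
\end{remark}

\section{Next steps}\label{sec:next}

In the experiments of \cite{PFLX}, the vector \eqref{lambda} is used even when
it has negative components, and good practical convergence is reported. Theorem
\ref{thm:general} makes every $Z$ update exact, at a cost that is small compared
with that of the eigendecomposition. We have not tested how this affects the
number of ADMM iterations. It would also be natural to carry the argument of
Lemma \ref{lem:test} over to the augmented factorization bounds of
\cite{Li,MFLP}, in which the logarithm is shifted.

\end{document}
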